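\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CS}{\mathit{CS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\CoS}{\mathrm{CoS}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cv}{\chi_{\mathrm{vec}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Approximate Core Stability of Optimal Coalition Structures\\ in Cooperative Graph Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{weighted graph game (WGG)} values a coalition by the total weight, positive or negative, of the edges inside it. A coalition structure of maximum welfare need not be stable. Bachrach, Kohli, Kolmogorov and Zadimoghaddam, who studied the computation of such structures, asked about their core stability and about the cost of stability.

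We determine how unstable an optimal structure can be. In every WGG with $n$ agents, the coalitions of any optimal structure can each divide their own value so that no set of agents can earn more than $\min\{2+\sqrt{2n},\,2\vartheta\}$ times its payment by leaving. Here $\vartheta$ is the Lov\'asz number of the complement of the graph, which is at most the chromatic number. In particular the factor is at most $4$ on bipartite graphs and at most $8$ on planar graphs. For optimal structures both terms are tight in the worst case, up to constant factors. If any structure may be chosen, a factor $\Omega(n^{1/11})$ can still be necessary. If money may be transferred between coalitions, the factor falls to $O(\log\vartheta)$. Conversely, \emph{every} graph with large vector chromatic number $\cv$ has edge weights that force a factor $\Omega(\log\cv/\log\log\cv)$, for all structures and even with transfers.
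\end{abstract}

\section{Introduction}

Suppose that a group of agents has been divided into teams in the most productive way possible. Some pairs of agents help each other and some get in each other's way, and each team shares what it earns among its own members. A few agents from different teams may now notice that together they could earn far more than they are paid. They do not care about the damage that their departure would cause. Can the teams set their wages so that no such group has much to gain?

In cooperative game theory, the outcomes from which no group gains anything form the \emph{core with coalition structures}~\cite{AD}. Only optimal structures appear in it, but it is often empty. One therefore asks for outcomes in which no group gains more than a factor $\lambda$, as in the approximate core of~\cite{FK}. For general games $\lambda$ may have to be linear in the number $n$ of agents. Let $n$ be odd, and give value $1$ to the coalitions of size exactly $(n+1)/2$ and value $0$ to all others. Only one valuable coalition can form, and its worst paid member can leave with the unpaid agents.

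Known positive results allow money to move from one coalition to another. The best factor is then the relative \emph{cost of stability}. It is at most $\sqrt n$ for superadditive games~\cite{CoS}. When valuable coalitions must be connected in a given graph it is at most the treewidth plus one~\cite{MZER}, and its worst case grows polynomially with the treewidth~\cite{BLV}. Thus even grids admit very unstable games.

We consider the \emph{weighted graph games (WGGs)} of Deng and Papadimitriou~\cite{DP}, where all synergies are pairwise. Bachrach, Kohli, Kolmogorov and Zadimoghaddam~\cite{BKKZ} showed that optimal coalition structures in WGGs are hard to find, and approximated them on sparse graphs. They pointed out that selfish agents may abandon these structures, and left core stability and the cost of stability as open directions.

\emph{Our contribution}: We show that every optimal structure of a WGG is stable within a factor $\min\{2+\sqrt{2n},2\vartheta\}$, with no subsidy and no transfers between coalitions (Theorems~\ref{thm:sqrt} and~\ref{thm:theta}). The parameter $\vartheta$ is at most the chromatic number, so the factor is constant on every class of bounded chromatic number, however dense. One family of games shows that both terms are tight up to constants (Theorem~\ref{thm:tight}). Giving up optimality cannot bring the worst case below a power of $n$ (Theorem~\ref{thm:any}), whereas allowing transfers brings it down to $O(\log\vartheta)$ (Theorem~\ref{thm:transfers}). Finally, some form of colorability is necessary: every graph of large vector chromatic number carries a game with a large cost of stability (Theorem~\ref{thm:every}).

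These results concern the existence of stable payments. Finding an optimal structure remains NP-hard.

{\bf Preliminaries:}
Throughout, $G=(V,E)$ is a simple graph with $n$ vertices and at least one edge. We write $[k]=\{1,\dots,k\}$, $s_+=\max\{s,0\}$ and $x(S)=\sum_{u\in S}x_u$.

\begin{definition}
The WGG on $G$ with weights $w:E\to\R$ has agent set $V$. The value of a coalition $C\subseteq V$ is $v(C)=\sum_{e\in E_C}w_e$, where $E_C$ is the set of edges with both ends in $C$. A \emph{coalition structure} is a partition $\CS$ of $V$, and its value is $v(\CS)=\sum_{C\in\CS}v(C)$. It is \emph{optimal} if it attains the largest possible value, denoted $\OPT$.
\end{definition}

The \emph{vector chromatic number} $\cv$ of $G$ is the least $\kappa\ge2$ for which the vertices can be assigned unit vectors with inner product at most $-1/(\kappa-1)$ on every edge. Requiring equality on every edge defines $\vartheta$, the Lov\'asz number of the complement of $G$. Both are semidefinite relaxations of the chromatic number $\chi$, and $\omega\le\cv\le\vartheta\le\chi$, where $\omega$ is the clique number~\cite{KMS}.

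\section{Stabilizing the Optimal Coalition Structure}

We begin with the notion of stability.

\begin{definition}
An \emph{outcome} is a coalition structure $\CS$ together with payments $x\in\R_{\ge0}^V$ such that $x(C)=v(C)$ for every $C\in\CS$. It is \emph{$\lambda$-stable} if $v(S)\le\lambda\,x(S)$ for all $S\subseteq V$. A structure is $\lambda$-stable if it belongs to a $\lambda$-stable outcome.
\end{definition}

The $1$-stable outcomes form the core with coalition structures. To allow \emph{transfers}, we replace the equations $x(C)=v(C)$ by the single equation $x(V)=v(\CS)$. When $\OPT>0$, the best factor achievable with transfers is the relative cost of stability
\[
\CoS=\LP/\OPT,\qquad\text{where}\quad \LP=\min\{p(V):\ p(S)\ge v(S)\text{ for all }S\subseteq V\},
\]
as the substitution $p=\lambda x$ shows. The singleton constraints force $p\ge0$. A lower bound on $\CoS$ therefore applies to all structures, with or without transfers.

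\subsection{Instability Results}

Our constructions use \emph{forbidden} edges. These have a negative weight that exceeds, in absolute value, the sum of all positive weights. A coalition containing such an edge has negative value, so it occurs in no outcome and in no optimal structure.

The first game has one large team, which needs its $m$ departments in equal numbers. A pool of outsiders could earn $\Theta(m^2)$ with any single department, but the pool is too small to do so with many departments at once. The optimal structure leaves the outsiders idle, and the team cannot afford to outbid them for every department.

\begin{theorem}\label{thm:tight}
For every integer $m\ge2$ there is a WGG with $n\le130m^2$ and $\chi\le3m$ in which no optimal coalition structure is $(m/518)$-stable.
\end{theorem}

\begin{proof}
We need words $c_1,\dots,c_m\in[64]^{2m}$ such that, for each $r\ge2$, any $r$ of them all agree in at most $m/r$ positions. Choose the words independently and uniformly. With $s=\lceil m/r\rceil$, the probability that $r$ given words agree in at least $s$ positions is at most
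\[
\binom{2m}{s}64^{-(r-1)s}\le(2er\cdot64^{1-r})^s\le2^{-rs}\le2^{-m}.
\]
There are fewer than $2^m$ sets of words to consider, so suitable words exist.

The agents form groups of size $m$: a group $Z$, departments $U_1,\dots,U_m$, and groups of outsiders $O_{j,c}$ for $j\in[2m]$ and $c\in[64]$. The edges are as follows.
\begin{itemize}
\item Pairs inside $Z$, inside one $U_i$ and inside one $O_{j,c}$ have weights $-m$, $-1$ and $-1/m$ respectively.
\item Pairs between $Z$ and $U_i$ have weight $1+258/m$.
\item Pairs between $U_i$ and $O_{j,c}$ have weight $1/m$ if $c=c_i(j)$, and are forbidden otherwise.
\item Pairs between $Z$ and the outsiders are forbidden.
\end{itemize}
There are $129m^2+m$ agents. The graph can be colored using $m$ colors for $Z$, $m$ for the departments and $m$ for the outsiders.

Let $C^*=Z\cup U_1\cup\dots\cup U_m$. We claim that every optimal structure contains $C^*$. Fix a structure with no forbidden edge inside a coalition. Call a coalition \emph{inner} if it meets $Z$, and \emph{outer} otherwise. Let $m-d$ be the largest number of agents of $Z$ in one coalition. Let $a_i$ be the number of agents of $U_i$ in outer coalitions, and put $a=\sum_ia_i$. For a given coalition, let $z$ and $t_i$ count its agents from $Z$ and $U_i$, and put $t=\sum_it_i$.

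An inner coalition has no outsiders, and its value is
\[
\frac{t+mz}{2}+\frac{258\,zt}{m}-\frac12\sum_{i=1}^m(t_i-z)^2 .
\]
In particular $v(C^*)=259m^2$. Over all inner coalitions, the sum of $zt/m$ is at most $(1-d/m)(m^2-a)\le m^2-\max\{a,dm\}$. A coalition with $z=m-d$ has $z-t_i\ge a_i-d$ for every $i$. Hence the inner coalitions have total value at most
\begin{equation}\label{eq:inner}
259m^2-258\max\{a,dm\}-\frac12\sum_i(a_i-d)_+^2 .
\end{equation}

Now take an outer coalition that meets $r$ departments. If $r=0$, its value is at most $0$. Otherwise, a group of outsiders with $p$ members in the coalition contributes $\bigl(tp-\binom p2\bigr)/m\le t(t+1)/(2m)$. If $r\ge2$, at most $m/r$ such groups are present. Since $t^2\le r\sum_it_i^2$, the value is at most
\[
\frac{t(t+1)}{2r}-\sum_i\binom{t_i}{2}\le t .
\]
If $r=1$, at most $2m$ groups are present, and the value is at most $t(t+1)-\binom t2=t^2/2+3t/2$. Call a coalition with $r=1$ \emph{rich} if it has more than $mt/2$ outsiders. If it is not rich, its positive edges weigh at most $t^2/2$, so its value is at most $t/2$.

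Let $b_i\le a_i$ be the number of agents of $U_i$ in rich coalitions. There are $128m^2$ outsiders, so $\sum_ib_i\le256m$. Also $b_i^2/2\le(b_i-d)_+^2/2+db_i$. The outer coalitions therefore have total value at most
\begin{equation}\label{eq:outer}
\frac{3a}2+\frac12\sum_ib_i^2\le\frac{3a}{2}+256\,dm+\frac12\sum_i(a_i-d)_+^2 .
\end{equation}
The sum of \eqref{eq:inner} and \eqref{eq:outer} is at most $259m^2-\frac12\max\{a,dm\}$. Since $\OPT\ge v(C^*)$, an optimal structure has $a=d=0$, which proves the claim.

In an outcome with an optimal structure, the outsiders are thus paid nothing, and some department $U_i$ is paid at most $259m$. The coalition $U_i\cup\bigcup_jO_{j,c_i(j)}$ has value $2m^2-3\binom m2>m^2/2$. This is more than $m/518$ times its payment.
\end{proof}

One could try to gain stability by choosing a structure of lower welfare. A polynomial factor is still unavoidable.

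\begin{theorem}\label{thm:any}
For every integer $\ell\ge2$ there is a WGG with $O(\ell^{11})$ agents that has no $(\ell/48)$-stable outcome.
\end{theorem}

The proof is in the appendix. The two theorems above choose the graph together with the weights. The next one, also proved in the appendix, applies to a graph that is given to us.

\begin{theorem}\label{thm:every}
Let $k\ge4$ be an integer. Every graph with $\cv\ge1+k^{64k}$ has rational edge weights for which $\CoS>k/80$. Thus the largest cost of stability of a WGG on a given graph is $\Omega(\log\cv/\log\log\cv)$ as $\cv\to\infty$.
\end{theorem}

\subsection{Payments for General Graphs}

A set $S$ that leaves an optimal structure earns no more than the damage it does to the existing coalitions. We therefore look for payments that bound this damage. The same principle turns supporting prices into equilibria in combinatorial auctions~\cite{FKL}. Here the difficulty is that a subset of a coalition can have a very negative value, and it is exactly such subsets whose departure does the most harm.

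\begin{lemma}\label{lem:damage}
Let $\CS$ be optimal and let $\kappa\ge0$. Suppose that $q\in\R^V_{\ge0}$ satisfies, for every $C\in\CS$,
\[
q(C)\le\kappa\,v(C)\qquad\text{and}\qquad\min\{v(C),-v(U)\}\le q(U)\quad\text{for all }U\subseteq C .
\]
Then $\CS$ is $(\kappa+2)$-stable.
\end{lemma}

\begin{proof}
For $u\in C\in\CS$, let $d_u$ be the total weight of the edges of $E_C$ at $u$. We have $d_u\ge0$, since otherwise isolating $u$ would improve $\CS$. Moreover $d(C)=2v(C)$, and $v(C\setminus U)=v(C)-d(U)+v(U)$ for $U\subseteq C$.

Given $S$, form a new structure that contains $S$ and, for each $C\in\CS$, either the coalition $C\setminus S$ or its singletons, whichever is better. By optimality,
\[
v(S)\le\sum_{C\in\CS}\min\{v(C),\ d(S\cap C)-v(S\cap C)\}\le d(S)+q(S).
\]
The payments $(d+q)/(\kappa+2)$ spend at most $v(C)$ in each $C$. Distribute the remainder of $v(C)$ arbitrarily within $C$.
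\end{proof}

To construct $q$ we use only the fact that no coalition $C$ of an optimal structure gains by splitting in two. Every cut of $C$ has nonnegative weight, that is,
\begin{equation}\label{eq:cuts}
\sum_{uu'\in E_C}w_{uu'}\,\sigma_u\sigma_{u'}\le v(C)\qquad\text{for all }\sigma\in\{-1,1\}^C .
\end{equation}

\begin{theorem}\label{thm:sqrt}
Every optimal coalition structure of a WGG with $n$ agents is $(2+\sqrt{2n})$-stable.
\end{theorem}

\begin{proof}
Fix a coalition $C$ of the structure. Build a matching $M$ greedily from the negative edges of $E_C$, in decreasing order of absolute weight. Let $c_u$ be the absolute weight of the edge of $M$ at $u$, or $0$ if there is none. Every negative edge $uu'\in E_C$ has $|w_{uu'}|\le\max\{c_u,c_{u'}\}$. Hence $-v(U)\le|U|\,c(U)$ for $U\subseteq C$.

Choose uniform random signs that are opposite on each edge of $M$ and otherwise independent. Taking expectations in \eqref{eq:cuts} gives $c(C)/2\le v(C)$.

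Put $\alpha=\sqrt{|C|/2}$ and $q_u=\frac12(\alpha c_u+v(C)/\alpha)$. Then $q(C)\le\sqrt{2|C|}\,v(C)$, and
\[
\min\{v(C),-v(U)\}\le\sqrt{v(C)\,|U|\,c(U)}\le q(U)
\]
by the inequality of arithmetic and geometric means. Apply Lemma~\ref{lem:damage}.
\end{proof}

The proof shows that $n$ may be replaced by the size of the largest coalition in the structure.

\subsection{Graphs of Bounded Chromatic Number}

When $\vartheta$ is small, many more correlation patterns can be substituted into \eqref{eq:cuts}. The next lemma is Krivine's linearization~\cite{Kri}, in the form given for non-bipartite graphs by Bri\"et, de Oliveira Filho and Vallentin~\cite[Lemma~4.1]{BOV}. We include the proof because we will also need it for a nonlinear function $F$.

\begin{lemma}\label{lem:signs}
Let $X$ be a positive semidefinite matrix indexed by $V$, with diagonal entries at most $\gamma$. Let $F(s)=\sum_{k\ge1}a_ks^k$ satisfy $\sum_k|a_k|\gamma^k\le\frac1{2(\vartheta-1)}$. Then there are random signs $\sigma\in\{-1,1\}^V$ with $\Ex[\sigma_u\sigma_{u'}]=F(X_{uu'})$ for every edge $uu'$.
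\end{lemma}

\begin{proof}
Write $\sin(\frac\pi2F(s))=\sum_{k\ge1}b_ks^k$. Since $\vartheta\ge2$ and $\sinh$ is convex on $[0,\infty)$,
\[
\sum_k|b_k|\gamma^k\le\sinh\frac{\pi}{4(\vartheta-1)}\le\frac{\sinh(\pi/4)}{\vartheta-1}<\frac1{\vartheta-1}.
\]
By the definition of $\vartheta$, there is a positive semidefinite matrix $H$ equal to $\vartheta-1$ on the diagonal and to $-1$ on the edges. With $\circ$ denoting the entrywise product, put
\[
Y=\sum_{k:\,b_k>0}b_kX^{\circ k}+\sum_{k:\,b_k<0}|b_k|\,X^{\circ k}\circ H .
\]
This matrix is positive semidefinite by the Schur product theorem. Its diagonal entries are at most $1$, and $Y_{uu'}=\sin(\frac\pi2F(X_{uu'}))$ on every edge. Raise the diagonal entries to $1$, and let $\sigma$ be the signs of a centered Gaussian vector with the resulting covariance. On every edge, $\Ex[\sigma_u\sigma_{u'}]=\frac2\pi\arcsin Y_{uu'}=F(X_{uu'})$, because $|F(X_{uu'})|\le1/2$.
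\end{proof}

\begin{theorem}\label{thm:theta}
Every optimal coalition structure of a WGG on $G$ is $2\vartheta$-stable, and hence $2\chi$-stable.
\end{theorem}

\begin{proof}
Fix a coalition $C$ of the structure, and let $W$ be its symmetric matrix of edge weights, with zero diagonal. Semidefinite duality gives
\[
\min\Bigl\{q(C):\ \mathrm{Diag}(q)+\tfrac12W\succeq0\Bigr\}
=\max\Bigl\{-\sum_{uu'\in E_C}w_{uu'}X_{uu'}:\ X\succeq0,\ X_{uu}=1\text{ for }u\in C\Bigr\}.
\]
Both programs are strictly feasible, so both optima are attained. Extend an optimal $X$ to $V$ by zeros, and apply Lemma~\ref{lem:signs} with $\gamma=1$ and $F(s)=-s/(2(\vartheta-1))$. Taking expectations in \eqref{eq:cuts} shows that the maximum is at most $2(\vartheta-1)v(C)$.

An optimal $q$ is nonnegative because $W$ has zero diagonal. Evaluating the quadratic form of $\mathrm{Diag}(q)+\frac12W$ at the indicator vector of $U\subseteq C$ gives $q(U)+v(U)\ge0$. Apply Lemma~\ref{lem:damage} with $\kappa=2(\vartheta-1)$.
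\end{proof}

The factor is thus at most $4$ for bipartite graphs, $8$ for planar graphs, $2(\Delta+1)$ for maximum degree $\Delta$, and $2(k+1)$ for treewidth $k$. For graphs excluding a minor on $h$ vertices it is $O(h\sqrt{\log h})$, by their sparsity~\cite{Tho}. In both theorems, each coalition sets its payments from its own internal weights, using a greedy matching or one semidefinite program. By Theorem~\ref{thm:tight}, knowledge of the other weights would improve the worst case, as a function of $n$, $\vartheta$ or $\chi$, by only a constant factor.

\subsection{Transfers Between Coalitions}

Transfers improve the dependence on $\vartheta$ exponentially. We round the dual of the program defining $\LP$. Since weights have both signs, the rounding must scale the contribution of every edge by exactly the same factor. We achieve this by truncating a random process and then cancelling the truncation error. Alon, Makarychev, Makarychev and Naor~\cite{AMMN} used this strategy to round vectors to signs.

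\begin{theorem}\label{thm:transfers}
Every WGG on $G$ with $\OPT>0$ has $\CoS\le18\lceil\log_2\vartheta\rceil$.
\end{theorem}

\begin{proof}
By linear programming duality there are numbers $z_S\ge0$ with $\sum_{S\ni u}z_S=1$ for all $u$ and $\sum_Sz_Sv(S)=\LP$. Put $y_{uu'}=\sum_{S\ni u,u'}z_S$, so that $\LP=\sum_{uu'\in E}w_{uu'}y_{uu'}$.

Let $M=\lceil\log_2\vartheta\rceil$ and $t=M/5$. Independently for each $S$, create $N_S$ copies of $S$, where $N_S$ is Poisson with mean $tz_S$. The number $L_u$ of copies containing $u$ is Poisson with mean $t$. Hence $\beta=\Pr[L_u\ge M]$ does not depend on $u$, and by Stirling's bound
\[
\beta\le\frac54\,e^{-t}\frac{t^M}{M!}\le\frac{5}{4\sqrt{2\pi}}\Bigl(\frac{e^{4/5}}5\Bigr)^M\le2^{-M-1}\le\frac1{2\vartheta}.
\]
Given the copies, the agents choose independently. An agent with $L_u\le M$ joins at most one copy, choosing each copy that contains it with probability exactly $1/M$. All agents that join no copy, including those with $L_u>M$, become singletons.

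A Poisson variable $N$ satisfies $\Ex[N\phi(N)]=\Ex[N]\,\Ex[\phi(N+1)]$. Applying this to each $N_S$, we find that distinct agents $u,u'$ end up together with probability
\[
\frac{t\,y_{uu'}}{M^2}\Pr[L_u<M,\ L_{u'}<M]=\frac{t\,y_{uu'}}{M^2}(1-\beta)^2(1+X_{uu'}).
\]
Here $X$ is the covariance matrix of the variables $\mathbf 1[L_u<M]/(1-\beta)$, and its diagonal entries are $\gamma=\beta/(1-\beta)$.

Let $F(s)=-s/(1+s)$. Since $\sum_{k\ge1}\gamma^k=\beta/(1-2\beta)\le1/(2\vartheta-2)$, Lemma~\ref{lem:signs} applies. Draw its signs independently of everything else, and split each coalition according to them. The ends of an edge $uu'$ have equal signs with probability $(1+F(X_{uu'}))/2=1/(2(1+X_{uu'}))$. They therefore share a coalition of the final structure with probability exactly $(1-\beta)^2y_{uu'}/(10M)$. As $\beta\le1/4$, the expected value of this structure is at least $\LP/(18M)$.
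\end{proof}

Theorems~\ref{thm:every} and~\ref{thm:transfers} determine the worst cost of stability on a graph up to a factor $O(\log\log\vartheta)$, whenever $\vartheta$ is large and polynomially bounded in $\cv$. This covers perfect graphs, and also graphs without large cliques. For example, a $d$-regular graph with least eigenvalue $-\eta$ has $1+d/\eta\le\cv\le\vartheta\le d+1$, where the first inequality follows by summing the inner products over the edges. For non-bipartite Ramanujan graphs, which can have arbitrarily large girth~\cite{LPS}, the worst cost of stability thus lies between $\Omega(\log d/\log\log d)$ and $O(\log d)$.

\section{Conclusions and Related Work}

When every coalition must pay its own members, the worst-case instability of an optimal structure in a WGG is $\Theta(\sqrt n)$ in terms of the number of agents and $\Theta(\chi)$ in terms of the chromatic number. For a constant guarantee on a class of graphs, bounded $\vartheta$ is sufficient and bounded $\cv$ is necessary. This holds with or without transfers, and whether or not the structure has to be optimal.

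Welfare maximization in WGGs was studied in~\cite{BKKZ,VPJ}, and more recently in the setting of hedonic games~\cite{BCS}. The algorithms of~\cite{BKKZ} recover a constant fraction of the total positive weight on sparse graphs. This implicitly bounds the cost of stability there (by $18$ for planar graphs), since one can pay each agent half of its incident positive weight. That argument needs transfers, and it gives no constant for dense bipartite graphs.

The core with coalition structures is due to Aumann and Dr\`eze~\cite{AD}, and its complexity was examined in~\cite{GMPS}. The cost of stability was introduced in~\cite{CoS}. The closest structural results are those of~\cite{MZER,BLV}, which show that for arbitrary values on connected coalitions the relevant parameter is treewidth. For pairwise values, our results replace it by relaxations of the chromatic number. Approximate cores are known for other games on graphs, such as matching games~\cite{Vaz}, again with transfers. The dual program in Theorem~\ref{thm:transfers} has the same constraints as the cluster LP of correlation clustering~\cite{Cao}.

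Our tools come largely from work on Grothendieck's inequality~\cite{Kri,AMMN,BOV}. In particular, the use of a heavy quadratic penalty to enforce linear constraints, on which the appendix relies, is familiar from lower bounds on Grothendieck constants such as that of~\cite{AMMN}. The decoupling step in Theorem~\ref{thm:every} is in the spirit of product approximations on graphs of high degree~\cite{BH}.

Two gaps remain. When the structure may be chosen freely, the best guarantee without transfers lies between $\Omega(n^{1/11})$ and $O(\sqrt n)$, and we do not know the exponent. We also do not know whether large $\vartheta$ alone forces instability. The corresponding statement for the Grothendieck constant of a graph has recently been shown to be false~\cite{Env}.

\section{Appendix: Detailed Proofs}

\noindent{\bf Theorem~\ref{thm:any}.}
For every integer $\ell\ge2$ there is a WGG with $O(\ell^{11})$ agents that has no $(\ell/48)$-stable outcome.

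\begin{proof}
Set
\[
K=\ell^3,\qquad m=1280\,\ell^8,\qquad\beta=\frac1{256\,\ell^2},\qquad\gamma=\frac\beta{\ell^2},\qquad
\rho=5Km=\frac{\beta m^2}{K}=\frac{\gamma m^2}{\ell}.
\]
The agents form groups $Z,P,U_1,\dots,U_K,P_1,\dots,P_K$ of size $m$. For a coalition $C$, let $z,p,t_i,p_i$ count its agents from $Z,P,U_i,P_i$, and put
\[
B(C)=\beta z^2+\gamma p^2-\sum_i(t_i-z-p_i)^2-\Bigl(p-\sum_ip_i\Bigr)^2 .
\]
Expand this as $\sum_{u,u'\in C}b(u,u')$, summing over ordered pairs, with $b$ symmetric. Give each pair of distinct agents the weight $2b(u,u')$, and let $r_u=-b(u,u)$. Then $r\ge0$ and $r(V)\le(4K+1)m\le\rho$. Now forbid all pairs between $Z$ and $P\cup\bigcup_iP_i$, and all pairs between different groups $P_i$. A coalition without forbidden edges has $v(C)=B(C)+r(C)$.

Consider any outcome $(\CS,x)$. A coalition of $\CS$ that meets $Z$ has $B(C)=\beta z^2-\sum_i(t_i-z)^2$. One that avoids $Z$ meets at most one group $P_i$, so for some $i$
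\[
B(C)\le\gamma p^2-(t_i-p_i)^2-(p-p_i)^2\le\gamma p^2-\tfrac12(p-t_i)^2 .
\]
If such a coalition has $B(C)>0$, then $t_i>p/2$, since $\gamma\le1/8$. Let $sm$ be the largest $p$ among the coalitions of $\CS$ that avoid $Z$ and have $B(C)>0$, with $s=0$ if there are none. The sum of $B$ over the coalitions avoiding $Z$ is at most $\gamma sm^2$.

\underline{Case $s\le1/\ell$.}~~
The coalitions avoiding $Z$ have total value at most $2\rho$, so $x(P\cup P_i)\le2\rho$ for every $i$. Also $x(V)\le\beta m^2+2\rho=(K+2)\rho$, so $x(U_i)\le2\rho$ for some $i$. The coalition $P\cup P_i\cup U_i$ is paid at most $4\rho$ and has value at least $\gamma m^2=\ell\rho$.

\underline{Case $s>1/\ell$.}~~
Call a coalition of $\CS$ \emph{large} if it has $z\ge m/K$. There are at most $K$ large coalitions. Each has nonnegative value, and hence satisfies $|t_j-z|\le\sqrt\beta\,z+\sqrt{r(C)}$ for all $j$. Summing over the large coalitions and using Cauchy--Schwarz, we see that the total numbers of agents they take from $U_j$ and from $Z$ differ by at most
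\[
\sqrt\beta\,m+\sqrt{K\rho}=\frac m{8\ell}<\frac{sm}8 .
\]
By the definition of $s$, some $U_i$ has more than $sm/2$ agents outside the large coalitions. Consequently each of $Z,U_1,\dots,U_K$ has at least $sm/4$ such agents. Let $S$ consist of $\lceil sm/4\rceil$ of them from each of these groups. Then $v(S)\ge\beta s^2m^2/16$. The payment $x(S)$ is at most the total value of the coalitions that are not large, so
\[
x(S)\le\frac{\beta m^2}K+\gamma sm^2+\rho\le3\gamma sm^2 .
\]
The ratio of these two bounds is $\ell^2s/48>\ell/48$.
\end{proof}

\noindent{\bf Theorem~\ref{thm:every}.}
Let $k\ge4$ be an integer. Every graph with $\cv\ge1+k^{64k}$ has rational edge weights for which $\CoS>k/80$.

\begin{proof}
We construct a random game on $G$ with $\Ex[\LP]\ge1/2$ and $\Ex[\OPT]\le39/k$. Some realization then has $\LP>(k/80)\OPT$. It has a positive edge, since $\LP>0$, and so $\OPT>0$. Both quantities are continuous in the weights, so the weights can be made rational.

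\medskip
\underline{A random walk on $G$.}~~
Let $\delta=1/(\cv-1)$. By the definition of $\cv$ and the minimax theorem, there is a nonnegative symmetric matrix $A$, supported on the edges and with entries summing to $1$, such that $\sum_{u,u'}A_{uu'}X_{uu'}\ge-\delta$ for every $X\succeq0$ with unit diagonal. Semidefinite duality gives a diagonal matrix $D$ with $A+D\succeq0$ and $\mathrm{tr}\,D\le\delta$. Discard the vertices with $D_{uu}=0$, whose rows in $A$ vanish. The nonnegative matrix $W=D^{-1/2}AD^{-1/2}$ has least eigenvalue at least $-1$. Its largest eigenvalue $\nu$ is at least $1/\delta$, as the test vector $D^{1/2}\mathbf 1$ shows.

Let $\pi$ be a nonnegative unit eigenvector for $\nu$. All edges not contained in the support of $\pi$ will get weight zero, so we may assume that this support is $V$. Put $\mu_u=\pi_u^2$ and $T(u,u')=W_{uu'}\pi_{u'}/(\nu\pi_u)$. From now on, inner products and norms of functions on $V$ are taken with respect to the probability measure $\mu$. The matrix $T$ is stochastic and supported on the edges, so its diagonal is zero. It is self-adjoint with spectrum in $[-\delta,1]$. Since $s^2\le s+2\delta$ on this interval,
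\begin{equation}\label{eq:spectral}
\|T\phi\|^2\le\ip{\phi}{T\phi}+2\delta\|\phi\|^2\qquad\text{for all }\phi:V\to\R .
\end{equation}
Let $\varepsilon$ be a vector of independent uniform signs. Then $\Ex\ip{\varepsilon}{T\varepsilon}=0$, so
\begin{equation}\label{eq:spread}
\sum_u\mu_u\sum_{u'}T(u,u')^2=\Ex\|T\varepsilon\|^2\le2\delta .
\end{equation}

\medskip
\underline{The game.}~~
Let $N=k^4$ and $L=2Nk^2$, and let $\F$ be the family of all $k$-subsets of $[N]$. A \emph{type} is either a point $i\in[N]$ or a set $a\in\F$. The number $q$ of types satisfies $4Lk\le q\le k^{4k}$ and $q\le2|\F|$. In particular $\delta\le q^{-16}$. For a vector $g$ indexed by types and for $a\in\F$, define the linear forms
\[
r_a(g)=\sum_{i\in a}g_i-\sum_{i\in[N]\setminus a}g_i,\qquad e_a(g)=g_a-\sum_{i\in a}g_i .
\]
Give each agent $u$ an independent uniform type $\tau(u)$. For a coalition $C$ and a type $\theta$, let $f^C_\theta(u)=q\cdot\mathbf 1[u\in C,\ \tau(u)=\theta]$. The functions $r_a(f^C)$ and $e_a(f^C)$ on $V$ vanish outside $C$ and are bounded by $q$ in absolute value. Set
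\[
v(C)=\sum_{a\in\F}\Bigl(\frac1q\ip{f^C_a}{T\,r_a(f^C)}-L\,\ip{e_a(f^C)}{T\,e_a(f^C)}\Bigr).
\]
This is a sum, over ordered pairs $u,u'\in C$, of $\mu_uT(u,u')$ times a function of $\tau(u)$ and $\tau(u')$. It therefore defines a WGG on $G$.

\medskip
\underline{The lower bound on $\LP$.}~~
For $i\in[N]$, let $S_i$ consist of the agents whose type is $i$ or a set containing $i$. Each agent lies in at most $k$ of these coalitions, so $k\cdot\LP\ge\sum_iv(S_i)$. At each agent, $e_a(f^{S_i})$ has mean $0$ and $f^{S_i}_a$ has mean $\mathbf 1[i\in a]$. When $i\in a$, the function $r_a(f^{S_i})$ has mean $1$ at each agent. Since $T$ has zero diagonal and the types are independent, $\Ex[v(S_i)]=|\{a\in\F:i\in a\}|/q$. Hence $\Ex[\LP]\ge|\F|/q\ge1/2$.

\medskip
\underline{Reducing the number of coalitions.}~~
Let $h=q^4$, and let $\OPT_h$ be the best value of a structure with at most $h$ coalitions. Throw the coalitions of an optimal structure independently and uniformly into $h$ bins, and merge those in the same bin. The expected value is $(1-1/h)\OPT+v(V)/h$. As $|v(V)|\le2Lq^3$,
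\begin{equation}\label{eq:hash}
\OPT\le2\,\OPT_h+4L/q\le2\,\OPT_h+1/k .
\end{equation}
For a structure $\CS$ with at most $h$ coalitions, put $g^C_\theta=Tf^C_\theta$ and
\[
\psi_a(u)=\max_{C\in\CS}r_a(g^C(u))_+\in[0,q],\qquad Q(u)=\sum_{C\in\CS}\sum_{a\in\F}e_a(g^C(u))^2 .
\]
Apply \eqref{eq:spectral} to each $e_a(f^C)$, and note that $\sum_{C,a}\|e_a(f^C)\|^2\le q^3$. This gives
\begin{equation}\label{eq:split}
v(\CS)\le\sum_{a\in\F}\ip{\mathbf 1[\tau=a]-\tfrac1q}{\psi_a}
+\sum_u\mu_u\Bigl(\frac1q\sum_{a\in\F}\psi_a(u)-L\,Q(u)\Bigr)+2\delta Lq^3 .
\end{equation}
The structure may depend on $\tau$, so we bound the expected maximum of each sum over all such structures.

\medskip
\underline{The first sum.}~~
For a bounded class $\Psi$ of functions on $V$, let $\Rad(\Psi)=\Ex\sup_{\psi\in\Psi}\ip{\varepsilon}{\psi}$. The contraction principle~\cite[Section~4.2]{LT} states that $\Ex\sup_{y\in Y}\sum_u\varepsilon_u|y_u|\le\Ex\sup_{y\in Y}\sum_u\varepsilon_uy_u$ for every bounded $Y\subseteq\R^V$. Since $\max\{s,s'\}=(s+s'+|s-s'|)/2$, the class of pointwise maxima of a function from $\Psi_1$ and a function from $\Psi_2$ has $\Rad$ at most $\Rad(\Psi_1)+\Rad(\Psi_2)$.

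By self-adjointness and \eqref{eq:spread}, the class $\{T\phi:|\phi|\le q\}$ has $\Rad$ at most $q\,\Ex\|T\varepsilon\|\le q\sqrt{2\delta}$. Every $\psi_a$ lies in the class
\[
\Psi=\bigl\{\max\{0,T\phi_1,\dots,T\phi_h\}:\ |\phi_1|,\dots,|\phi_h|\le q\bigr\},
\]
which does not depend on $\tau$ and has $\Rad(\Psi)\le hq\sqrt{2\delta}$.

Let $\tau'$ be an independent copy of $\tau$. The vector $\mathbf 1[\tau=a]-\mathbf 1[\tau'=a]$ is distributed as $(\eta_u\varepsilon_u)_u$, for some random $\eta\in\{0,1\}^V$ independent of $\varepsilon$. Use Jensen's inequality first for $\tau'$, and then for the signs $\varepsilon_u$ with $\eta_u=0$:
\[
\Ex\sup_{\psi\in\Psi}\ip{\mathbf 1[\tau=a]-\tfrac1q}{\psi}\le\Ex\sup_{\psi\in\Psi}\ip{\eta\varepsilon}{\psi}\le\Rad(\Psi).
\]
The expected maximum of the first sum in \eqref{eq:split} is thus at most $q^6\sqrt{2\delta}$.

\medskip
\underline{The second sum.}~~
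The quantity $\sum_Cg^C_\theta(u)=q\sum_{u'}T(u,u')\mathbf 1[\tau(u')=\theta]$ does not depend on $\CS$. It has mean $1$ and variance at most $q\sum_{u'}T(u,u')^2$. Call $u$ \emph{regular} if it is at most $2$ for all $\theta$. By Chebyshev's inequality and \eqref{eq:spread}, the irregular agents have expected measure at most $2\delta q^2$. They contribute at most $2\delta q^3$ in expectation.

Fix a regular agent $u$ and drop it from the notation. We claim that
\begin{equation}\label{eq:local}
\frac1q\sum_{a\in\F}\psi_a-LQ\le\frac{18}k .
\end{equation}
Regularity gives $\psi_a\le2k$, so we may assume that $LQ\le2k$. Let $m_C=\sum_{i\in[N]}g_i^C$, so that $r_a(g^C)\le m_C$ and $\sum_Cm_C\le2N$. Call $C$ \emph{big} if $m_C\ge12/k$. There are at most $Nk/6$ big coalitions. Let $y$ be the sum of their vectors $g^C$. By Cauchy--Schwarz, $e_a(y)^2\le NkQ/6\le1$, and therefore
\[
\sum_{i\in a}y_i\le y_a+1\le3\qquad\text{for every }a\in\F .
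\]
It follows that $\psi_a\le\max\{3,12/k\}=3$ for all $a$. It also follows that fewer than $k$ points have $y_i>3/k$. Call these points \emph{heavy}.

Choose $a\in\F$ uniformly. It contains a heavy point with probability at most $k^2/N$. Suppose that it contains none and that $\psi_a>12/k$. Then $r_a(g^C)>0$ for some big $C$. For this coalition $\sum_{i\in a}g^C_i>m_C/2$, while each term is at most $3/k\le m_C/4$. Summing over ordered pairs, we get
\[
\sum_{i,j\in a,\ i\ne j}g_i^Cg_j^C\ge\frac{m_C}2\Bigl(\frac{m_C}2-\frac{m_C}4\Bigr)=\frac{m_C^2}8 .
\]
For a fixed $C$ the left side has expectation at most $m_C^2k^2/N^2$, so this event has probability at most $8k^2/N^2$ by Markov's inequality. A union bound over the big coalitions gives
\[
\Pr_a\Bigl[\psi_a>\frac{12}k\Bigr]\le\frac{k^2}N+\frac{Nk}6\cdot\frac{8k^2}{N^2}\le\frac2k .
\]
The average of $\psi_a$ over $\F$ is thus at most $12/k+3\cdot2/k$, which proves \eqref{eq:local}.

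\medskip
Substituting these estimates into \eqref{eq:split} and using $\delta\le q^{-16}$, we obtain
\[
\Ex[\OPT_h]\le q^6\sqrt{2\delta}+\frac{18}k+2\delta q^3+2\delta Lq^3\le\frac{19}k .
\]
By \eqref{eq:hash}, $\Ex[\OPT]\le39/k$, as required.
\end{proof}

\end{document}
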